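# On the explosion rate of the maximum bias of scale M-estimates: infinite local order and the cost of efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berrendero, Romo and Zamar (1995) found the rate at which the maxbias curve of a scale M-estimate explodes when the score function behaves like a power at zero and the model has exponentially light tails. Under a weaker tail condition, we bound the whole curve from both sides for every monotone bounded score, with the best possible constant. We deduce the exact rate for all scores that are regularly varying (with positive index) or rapidly varying at zero. For every score of infinite local order we obtain the exact rate outside a set of contamination levels of logarithmic density zero, and this exception cannot be removed. Among rapidly varying tails, the tail condition is also necessary. For a class of smooth models containing the normal and the exponential, we then find the sharp asymptotics of the least explosion bias compatible with efficiency $1-\eta$, uniformly up to the breakdown point. The least breakdown rate is asymptotic to an explicit multiple of $\eta^{-1}\log^2(1/\eta)$. This proves a quantitative form of a conjecture of those authors.

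## 1. Introduction

Let $Y$ be a positive random variable whose distribution function $F_0$ is continuous and strictly increasing on $[0,\infty)$. Put $G=1-F_0$ and $Q=G^{-1}$. The observations come from a distribution $F=(1-\epsilon)F_0+\epsilon H$, with $H$ unknown. Symmetric models are included by taking absolute values.

By a *score* we mean a nondecreasing function $\chi:[0,\infty)\to[0,1]$ with $\chi(0+)=0$ and $\chi(\infty)=1$. For $0<b<1$, let $C_b$ be the class of scores with $E\chi(Y)=b$. Each $\chi\in C_b$ defines the scale M-functional $S(F)=\inf\{s:\int\chi(y/s)\,dF(y)<b\}$. Its supremum over $H$ is the explosion maxbias $B^+_\chi(\epsilon)$.

The function $h_\chi(s)=E\chi(Y/s)$ decreases continuously and strictly from 1 to 0. The worst contamination is a point mass tending to infinity, so that (Martin and Zamar, 1989)

$$B_\chi^+(\epsilon)=B_\chi(t),\qquad\text{where}\quad B_\chi=h_\chi^{-1},\quad t=\frac{b-\epsilon}{1-\epsilon}. \tag{1}$$

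Thus explosion occurs as $\epsilon\uparrow b$, that is, as $t\downarrow0$. The jump score $\chi_a=1_{[a,\infty)}$, with $a=Q(b)$, has $B_{\chi_a}(t)=Q(t)/a$. It is the baseline for the *breakdown rate*

$$BR^+(\chi)=\lim_{\epsilon\uparrow b}B^+_\chi(\epsilon)/B^+_{\chi_a}(\epsilon).$$

Berrendero, Romo and Zamar (1995), henceforth BRZ, considered models whose failure rate does not vanish at infinity and whose density decays exponentially. Their Theorem 1 states that if $\chi(y)\sim ry^k$ at zero, so that $\chi$ has finite *local order* $k$, then

$$B_\chi(t)\sim\left(r\,EY^k/t\right)^{1/k}. \tag{2}$$

Their Theorem 2 covers scores that vanish near zero. The subject was pursued by Berrendero (1996), Berrendero, Mazzi, Romo and Zamar (1998) and Berrendero and Zamar (1999); our comparisons are with the statements of the 1995 paper.

Formula (2) has two limitations. The first is that it recommends very flat scores, yet does not apply to them.

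**Example 1.** Consider scores which near zero are equal to

$$\chi_1(y)=e^{-(c/y)^\theta},\qquad \chi_2(y)=e^{-\log^2(c/y)},\qquad \chi_3(y)=e^{-(3+\sin\log y)/y},$$

with $c,\theta>0$. They are positive and have infinite local order, so neither theorem of BRZ gives their rate of explosion.

The second limitation is that (2) is not uniform in $\chi$. It therefore cannot identify the best bias attainable under a side condition. In particular, BRZ left as a conjecture that a scale M-estimate cannot have both a low breakdown rate and a high efficiency.

We address both points. Some related work should be mentioned first. The function $h_\chi$ is the tail of $Y/W$, where $W$ is independent of $Y$ and has distribution function $\chi$. Hence (2) and its extension to regularly varying scores are cases of Breiman's (1965) lemma, and we claim no novelty for finite order. For two light-tailed factors, tail equivalents are known under structural conditions on both, such as a Weibull-type form or smooth asymptotic log-concavity. See Balkema, Klüppelberg and Resnick (1993), Arendarczyk and Dębicki (2011), Dębicki, Farkas and Hashorva (2013) and Hashorva and Weng (2014). Where they apply, those results are finer than an equivalent of $h_\chi^{-1}$. Our contribution is to determine $h_\chi^{-1}$ without such structure, under a sharp condition on $F_0$. The comparison of an integral with its maximal term outside an exceptional set is an idea from Wiman–Valiron theory (see Hayman, 1974).

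Concerning efficiency, Croux (1994) showed that scale M-estimates with breakdown point $1/2$ can be arbitrarily efficient, and noticed that their bias suffers. Our constructions refine his. Martin and Zamar (1993) minimized bias under an efficiency constraint in the location model. Roy et al. (2026) optimized efficiency for a given breakdown point among minimum divergence estimates.

Section 2 contains the extension of (2) and shows that it is sharp. Section 3 gives the uniform result under an efficiency constraint. Section 4 has some final remarks. Proofs are in the Appendix.

## 2. Explosion rates for general score functions

We use the following condition on the central model.

**Assumption 1.** $K(\lambda)=E\left[1/G(\lambda Y)\right]<\infty$ for every $0<\lambda<1$.

By Lemma 1 in the Appendix, it holds whenever $F_0$ has a density $f_0$ with

$$\frac{x f_0(x)}{G(x)\log\log x}\to\infty\qquad(x\to\infty). \tag{3}$$

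It therefore covers all models allowed in Theorem 1 of BRZ, and also the lognormal and all Weibull distributions.

We say that $\chi$ has *index* $\alpha\in(0,\infty)$ if $\chi(\lambda y)/\chi(y)\to\lambda^\alpha$ as $y\downarrow0$, for every $\lambda>0$. It has *index* $\infty$ if, for all $\lambda,\zeta\in(0,1)$, we have $\chi(\lambda y)\le\zeta\chi(y)$ for all small $y$. It has *infinite local order* if $\chi(y)=O(y^k)$ at zero for every $k$. This last condition is weaker than having index $\infty$.

Our approximation to the maxbias is

$$M_\chi(t)=\sup_{y:\ \chi(y)>t}\ \frac1y\,Q\!\left(\frac{t}{\chi(y)}\right),\qquad 0<t<1. \tag{4}$$

It is the largest value obtained from (1) when $\chi$ is replaced by a single jump lying below it.

**Theorem 1.** *Suppose that Assumption 1 holds and let $\chi\in C_b$.*

*(a) For all $t,\lambda\in(0,1)$,*

$$M_\chi(t)\le B_\chi(t)\le\lambda^{-1}M_\chi\big(t/K(\lambda)\big). \tag{5}$$

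*(b) If $\chi$ has index $\alpha\in(0,\infty]$, then $B_\chi(t)\sim\kappa_\alpha M_\chi(t)$ as $t\downarrow0$, where*

$$\kappa_\alpha=\left(\frac{EY^\alpha}{\sup_x x^\alpha G(x)}\right)^{1/\alpha}\quad(\alpha<\infty),\qquad\kappa_\infty=1.$$

*(c) If $\chi$ has infinite local order, then*

$$\lim_{T\to\infty}\frac1T\int_1^T\log\frac{B_\chi(e^{-u})}{M_\chi(e^{-u})}\,du=0.$$

*Hence $B_\chi(e^{-u})\sim M_\chi(e^{-u})$ as $u\to\infty$ outside a set of density zero.*

When $\chi(y)\sim ry^k$, part (b) reduces to (2).

REMARK 1. If $F_0$ has a nondecreasing failure rate, as the folded normal and the exponential do, then $G(\lambda y)\ge G(y)^\lambda$ and so $K(\lambda)\le1/(1-\lambda)$. For these models, every score satisfies

$$M_\chi(t)\le B_\chi(t)\le\lambda^{-1}M_\chi\big((1-\lambda)t\big).$$

**Example 1.** *(Continued)* All three scores have index $\infty$, so $B_\chi\sim M_\chi$ for each. This includes $\chi_3$, although $-\log\chi_3$ is not regularly varying. At the folded normal, $Q(e^{-u})=\sqrt{2u}+O(1)$. With $T=\log(1/t)$, maximizing in (4) gives

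$$B_{\chi_1}(t)\sim\frac{\sqrt\theta}{c}\left(\frac{2T}{\theta+2}\right)^{1/2+1/\theta},\qquad B_{\chi_2}(t)\sim\frac1c\sqrt{\frac2e}\;T^{1/4}e^{\sqrt T}.$$

The next theorem shows that the constant in (a), the exceptional set in (c) and the tail condition are all needed. Recall that $G$ is *rapidly varying* if $G(cx)/G(x)\to0$ as $x\to\infty$, for every $c>1$. Assumption 1 implies this property.

**Theorem 2.** *Let $0<b<1$.*

*(a) If $0<\lambda<1$ and $1\le K'<K(\lambda)$, there are $\chi\in C_b$ and $t\in(0,b)$ with $B_\chi(t)>\lambda^{-1}M_\chi(t/K')$.*

*(b) Under Assumption 1, some $\chi\in C_b$ of infinite local order has $\limsup_{t\downarrow0}B_\chi(t)/M_\chi(t)=\infty$.*

*(c) Suppose that $G$ is rapidly varying. Then $B_\chi\sim M_\chi$ for every $\chi\in C_b$ of index $\infty$ if and only if Assumption 1 holds.*

A tail equal to $x^{-\log\log x}$ for large $x$ is rapidly varying and has $K(\lambda)=\infty$ for $\lambda\ge1/e$. Thus the iterated logarithm in (3) is of the right order.

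We shall also need the formula of BRZ for the breakdown rate, which remains valid in our setting.

**Corollary 1.** *Under Assumption 1, every $\chi\in C_b$ has $BR^+(\chi)=a/m$, where $m=\sup\{y:\chi(y)=0\}$ and $a/0=\infty$.*

## 3. Explosion rates under an efficiency constraint

To discuss efficiency we need a smooth model.

**Assumption 2.** $F_0$ has a density $f_0$ which is positive and continuous on $[0,\infty)$ and continuously differentiable on $(0,\infty)$. The function $\ell(y)=-yf_0'(y)/f_0(y)$ is strictly increasing, has $\ell(0+)=0$, and is regularly varying at infinity with index $p>0$.

For the folded normal $\ell(y)=y^2$, and for the exponential $\ell(y)=y$. Assumption 2 implies Assumption 1 (Lemma 2). Put

$$I=\operatorname{Var}\ell(Y),\qquad D(\chi)=E[\chi(Y)(\ell(Y)-1)],\qquad V(\chi)=\operatorname{Var}\chi(Y).$$

The influence function is $(\chi-b)/D(\chi)$, so the efficiency and the gross error sensitivity are

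$$EFF(\chi)=\frac{D(\chi)^2}{I\,V(\chi)},\qquad\gamma^*(\chi)=\frac{\max(b,1-b)}{D(\chi)}.$$

### 3.1 The most efficient estimate with a given breakdown rate

In their closing section, BRZ proposed maximizing the efficiency under bounds on both the sensitivity and the breakdown rate. Given Corollary 1, this can be done by the method of Hampel (1974).

**Theorem 3.** *Suppose that Assumption 2 holds. Let $1<R<\infty$ and $\gamma^*(\chi_a)<\gamma\le\infty$. Among the $\chi\in C_b$ with $BR^+(\chi)\le R$ and $\gamma^*(\chi)\le\gamma$, the efficiency has an almost everywhere unique maximizer. It has the form*

$$\chi(y)=1_{\{y>a/R\}}\min\{1,(c_0+c_1\ell(y))_+\},\qquad c_1>0. \tag{6}$$

*A member of $C_b$ of this form is the maximizer if and only if $\gamma^*(\chi)\le\gamma$ and $V(\chi)\le c_1D(\chi)$, with equality in at least one of the two.*

### 3.2 The least explosion bias for a given efficiency

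For $0<\eta<1$ define

$$B^*(\epsilon,\eta)=\inf B^+_\chi(\epsilon),\qquad R(\eta)=\inf BR^+(\chi),$$

both infima being over the $\chi\in C_b$ with $EFF(\chi)\ge1-\eta$.

For $0<\tau<1$, let $g_\tau=(1-cf_0)_+$, with $c>0$ chosen so that $Eg_\tau(Y)=\tau$, and put

$$j(\tau)=\frac1{(1-\tau)^2}\int_0^\infty(1-g_\tau(y))^2\,dy.$$

By Lemma 3, $j(\tau)=1/\int f_0^2$ for $\tau\ge1-\int f_0^2/f_0(0)$, and $j(\tau)\sim Q(\tau)$ as $\tau\downarrow0$.

**Theorem 4.** *Suppose that Assumption 2 holds and fix $b\in(0,1)$. For $0<\epsilon<b$, let $t$ be as in (1) and write*

$$L=p\log(1/\eta),\qquad x=\frac{L\epsilon}{1-\epsilon}.$$

*(a) If $\eta\to0$ and $x\to x_0\in[0,1)$, then $B^*(\epsilon,\eta)\to s_0$, where $E\ell(Y/s_0)=1-x_0$.*

*(b) Let $\omega>0$. As $\eta\to0$,*

$$B^*(\epsilon,\eta)\sim\frac{f_0(0)}{I\,\eta}\,(x-1)^2\,j(t/b), \tag{7}$$

*uniformly over all $\epsilon<b$ for which $x\ge1+\omega$.*

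*(c) For fixed $\eta$, $R(\eta)$ is finite and $B^*(\epsilon,\eta)\sim R(\eta)B^+_{\chi_a}(\epsilon)$ as $\epsilon\uparrow b$.*

Since (7) is uniform, we may divide it by $B^+_{\chi_a}(\epsilon)=Q(t)/a$ and let $\epsilon\uparrow b$ before letting $\eta\to0$. Using $j(t/b)\sim Q(t)$ and part (c), we obtain the following.

**Corollary 2.** *Under Assumption 2, as $\eta\to0$,*

$$R(\eta)\sim\frac{a\,p^2f_0(0)}{I}\left(\frac b{1-b}\right)^2\frac{\log^2(1/\eta)}{\eta}.$$

**Example 2.** Take the normal model and $b=1/2$. Then $R(\eta)\sim C\eta^{-1}\log^2(1/\eta)$, with $C=4\Phi^{-1}(3/4)/\sqrt{2\pi}\approx1.076$. In part (a), $s_0=(1-x_0)^{-1/2}$. In part (b), for $\epsilon\le\sqrt2-1$,

$$B^*(\epsilon,\eta)\sim\frac1{\sqrt2\,\eta}\left(\frac{2\epsilon}{1-\epsilon}\log\frac1\eta-1\right)^2.$$

The best possible bias thus passes from order 1 to order $1/\eta$ as $\epsilon$ crosses $1/(2\log(1/\eta))$, although the breakdown point is $1/2$.

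REMARK 2. Corollary 2 confirms the conjecture of BRZ when explosion is measured by $BR^+$. The conjecture would be false if explosion were measured by the local order or by the constant in (2). Indeed, by Theorem 4(c) some $\chi\in C_b$ vanishes near zero and has efficiency above $1-\eta$. If $\tilde\chi\in C_b$ has local order $k$, so does $(1-w)\chi+w\tilde\chi$. For small $w>0$, its efficiency still exceeds $1-\eta$ and its constant in (2) is arbitrarily small.

## 4. Concluding remarks

Two questions remain. Theorem 2(c) establishes the necessity of Assumption 1 only among rapidly varying tails, and we have not characterized the other models for which $B_\chi\sim M_\chi$ might hold for all scores of index $\infty$. Also, Theorem 4 does not describe the transition window $x\to1$.

The lower bounds of Section 3 concern scale M-estimates only. Other constructions, such as the $\tau$-estimates studied by BRZ, are not subject to them.

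## Appendix. Proofs

We drop the subscript $\chi$ when no confusion can arise.

**Lemma 1.** *Assumption 1 implies that $G$ is rapidly varying, that $Q$ is slowly varying at zero, and that all moments of $Y$ are finite. Condition (3) implies Assumption 1.*

**Proof:** For $\lambda<1$,

$$G(x/\lambda)/G(x)\le E\left[1/G(\lambda Y);\,Y>x/\lambda\right]\to0.$$

This is rapid variation. Inverting it gives the slow variation of $Q$, and iterating it gives $G(x)=O(x^{-k})$ for every $k$.

Now assume (3) and put $c=\lambda^{-1/2}$. For large $n$, the event $c^n<Y\le c^{n+1}$ contributes to $K(\lambda)$ at most

$$\frac{G(c^n)}{G(c^{n-1})}=\exp\left(-\int_{c^{n-1}}^{c^n}\frac{f_0}{G}\right)\le n^{-2}.\qquad\square$$

**Proof of Theorem 1:** Put $\Pi(s)=\sup_y\chi(y)G(sy)$. Directly from (4),

$$M(t)\le s\iff\Pi(s)\le t. \tag{8}$$

Also $M$ is positive and nonincreasing, and $M(t)\to\infty$ as $t\downarrow0$.

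(a) By monotonicity, $h(s)\ge E[\chi(Y/s);Y>sy]\ge\chi(y)G(sy)$ for every $y$. On the other hand, $\chi(z/s)\le\Pi(s)/G(z)$ for every $z$. Taking $z=\lambda Y$ and integrating, we obtain

$$\Pi(s)\le h(s),\qquad h(s/\lambda)\le K(\lambda)\Pi(s). \tag{9}$$

Use the first inequality at $s=B(t)$ and the second at $s=M(t/K(\lambda))$. Then (8) gives (5).

(b) Let $\alpha=\infty$, fix $\lambda<1$ and put $s=M(t)$. By (8), $\chi(z/s)/t\le1/G(z)$ for all $z$. Since $s\to\infty$ and $\chi$ has index $\infty$, it follows that $\chi(\lambda z/s)/t\to0$ for each fixed $z$. This last function is dominated by $1/G(\lambda z)$, which is $F_0$-integrable. Hence $h(s/\lambda)/t\to0$, and $B(t)\le M(t)/\lambda$ for small $t$. As $\lambda$ is arbitrary and $B\ge M$, we get $B\sim M$.

Let $\alpha<\infty$. As $s\to\infty$, $\chi(z/s)/\chi(1/s)\to z^\alpha$, and by monotonicity the convergence is uniform on bounded intervals. Potter's bound (Bingham, Goldie and Teugels, 1987, Theorem 1.5.6), together with the monotonicity and boundedness of $\chi$, gives

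$$\chi(z/s)/\chi(1/s)\le C\max(1,z^{\alpha+1})$$

for all $z>0$ and all large $s$. By Lemma 1,

$$h(s)\sim\chi(1/s)\,EY^\alpha,\qquad\Pi(s)\sim\chi(1/s)\sup_zz^\alpha G(z).$$

Thus $h(cs)/\Pi(s)\to(\kappa_\alpha/c)^\alpha$ for each $c>0$. If $c>\kappa_\alpha$, taking $s=M(t)$ gives $B(t)\le cM(t)$ for small $t$. If $c<\kappa_\alpha$, taking $s=B(t)/c$ gives $\Pi(s)\le t$, that is, $cM(t)\le B(t)$, for small $t$.

(c) For each $k$ we have $\chi(y)\le C_ky^k$ on $(0,\infty)$, so $h(s)=O(s^{-k})$. Since $M\le B$, the nondecreasing function $\varphi(u)=\log M(e^{-u})$ is therefore $o(u)$. Put $c=\log K(\lambda)>0$. By (5),

$$0\le\log\frac{B(e^{-u})}{M(e^{-u})}\le\log\frac1\lambda+\varphi(u+c)-\varphi(u).$$

Moreover,

$$\int_1^T[\varphi(u+c)-\varphi(u)]\,du\le c\,[\varphi(T+c)-\varphi(1)]=o(T).$$

Letting $T\to\infty$ and then $\lambda\uparrow1$ proves the limit. Finally, a nonnegative function whose averages tend to zero tends to zero outside a set of density zero (the Koopman–von Neumann lemma). $\square$

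**Proof of Theorem 2:** Replacing $\chi$ by $\chi(\cdot/c)$ divides both $B$ and $M$ by $c$, and the choice $c=h_\chi^{-1}(b)$ puts the score in $C_b$. We may therefore ignore the condition $E\chi(Y)=b$.

(a) For small $r,v>0$, take $\chi(y)=1_{\{y>r\}}\min(1,v/G(y))$. Then $\Pi(1)\le v$, so $M(v)\le1$. As $r,v\downarrow0$, monotone convergence gives

$$h(1/\lambda)/v=E\left[\min(1/v,1/G(\lambda Y));\,\lambda Y>r\right]\to K(\lambda).$$

Hence, for small $r$ and $v$, the number $t=K'v$ is less than $b$ and $B(t)>1/\lambda\ge M(t/K')/\lambda$.

(b) Since $K(1/n)>1$ for $n\ge2$, we can choose $0<u_n<v_n$ with

$$E\left[1/G(Y/n);\,u_n<Y/n\le v_n\right]>1.$$

Start with $y_2=t_1=1$ and $\chi=1$ on $(1,\infty)$. Given $y_n$ and $t_{n-1}$, take a large $s_n$, put $t_n=G(s_ny_n)$ and $y_{n+1}=u_n/s_n$, and define

$$\chi(y)=\frac{t_n}{G(\min(s_ny,v_n))},\qquad y_{n+1}<y\le y_n.$$

Because $G$ decays faster than every power, $s_n$ can be chosen so that

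$$s_ny_n\ge2v_n,\qquad t_n/G(v_n)\le\min(t_{n-1},y_{n+1}^n).$$

Then $y_{n+1}\le y_n/2$, the function $\chi$ is nondecreasing, and $\chi(y)\le y^n$ on $(y_{n+1},y_n]$. So $\chi$ is a score of infinite local order, and $t_n\to0$.

We have $\chi(y)G(s_ny)\le t_n$ for every $y$. For $y>y_n$ the second factor is at most $t_n$, for $y\le y_{n+1}$ the first factor is, and in between the bound holds by definition. Hence $M(t_n)\le s_n$. The choice of $u_n$ and $v_n$ gives $h(ns_n)>t_n$, so $B(t_n)>nM(t_n)$.

(c) Sufficiency is Theorem 1(b). Suppose that $K(\lambda)=\infty$ for some $\lambda<1$. Start with $y_1=1$ and $\chi=1$ on $[1,\infty)$. Suppose that $\chi$ has been defined on $[y_n,\infty)$ and is continuous, positive and nondecreasing there. Choose $v_n\ge2n$ so large that

$$E\left[1/G(\lambda Y);\,n\le\lambda Y\le v_n\right]>2/G(n), \tag{10}$$

$$\chi(y)G(v_ny/y_n)\le2\chi(y_n)G(v_n)\quad\text{for all }y\ge y_n. \tag{11}$$

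To obtain (11), first take $c>1$ with $\chi(cy_n)\le2\chi(y_n)$, and then use rapid variation to ensure that $G(cv_n)\le\chi(y_n)G(v_n)$. Now put

$$s_n=v_n/y_n,\qquad t_n=\chi(y_n)G(v_n),\qquad y_{n+1}=n/s_n\le y_n/2,$$

and extend $\chi$ continuously by $\chi(y)=t_n/G(s_ny)$ on $[y_{n+1},y_n]$.

Let $1/2<\mu<1$ and $y\le y_n$. One of the intervals $[\mu y,\sqrt\mu\,y]$ and $[\sqrt\mu\,y,y]$ lies within a single block $[y_{i+1},y_i]$ with $i\ge n$. Hence

$$\chi(\mu y)/\chi(y)\le\sup_{z\ge n}G(z/\sqrt\mu)/G(z)\to0\qquad(n\to\infty).$$

So $\chi$ is a score of index $\infty$.

Put $\tau_n=2t_n/G(n)=2\chi(y_{n+1})$, which tends to zero. By (11) and the construction, $\Pi(s_n)\le\tau_n$. By (10), $h(s_n/\lambda)>\tau_n$. Therefore $B(\tau_n)>M(\tau_n)/\lambda$ for all large $n$. $\square$

**Proof of Corollary 1:** For $y>m$ and small $t$, (5) gives $B(t)\ge Q(t/\chi(y))/y\sim Q(t)/y$. If $m>0$, then $h(s)\le G(ms)$, so $B(t)\le Q(t)/m$. Divide by $Q(t)/a$ and let $y\downarrow m$. $\square$

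From now on Assumption 2 holds, so that $f_0$ is decreasing. We write $\|\cdot\|$ for the norm of $L^2(F_0)$. Two further lemmas are needed.

**Lemma 2.** *Condition (3) holds and $E\ell(Y)=1$. Moreover,*

$$\log\|(\ell-u)_+\|^2\sim-u/p\quad(u\to\infty),\qquad E[Y^{p+1}\mid Y>z]\le C(1+z)^{p+1}\quad(z\ge0).$$

**Proof:** For $z\ge y$ we have $f_0(z)\le f_0(y)(z/y)^{-\ell(y)}$. Hence, when $\ell(y)>1$,

$$f_0(y+1)\le G(y)\le\frac{yf_0(y)}{\ell(y)-1}. \tag{12}$$

This gives (3). It also gives $G(y)\le G(z)(y/z)^{-(p+2)}$ for $y\ge z$ and $z$ large, and so the bound on the conditional moment. Integration by parts gives $E\ell(Y)=1$.

By Karamata's theorem, $-\log f_0(y)=\text{const}+\int_1^y\ell(z)\,dz/z\sim\ell(y)/p$. By (12), also $-\log G(y)\sim\ell(y)/p$. Thus $\log P(\ell(Y)>u)\sim-u/p$, and integrating this tail gives the remaining claim. $\square$

**Lemma 3.** *(i) If $g\ge0$ and $Eg(Y)\le\tau$, then $\int_0^\infty(1-g)_+^2\,dy\ge(1-\tau)^2j(\tau)$.*

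*(ii) $j(\tau)=1/\int f_0^2$ for $\tau\ge1-\int f_0^2/f_0(0)$, and $j(\tau)\sim Q(\tau)$ as $\tau\downarrow0$.*

*(iii) $j(\tau)/(1+Q(\tau))$ is bounded away from zero, and $j(\tau')/j(\tau)\to1$ as $\tau'/\tau\to1$, uniformly on $(0,1)$.*

**Proof:** The function $g_\tau$ minimizes $(1-g)_+^2+2cf_0g$ pointwise over $g\ge0$. Integrating proves (i).

When $cf_0(0)\le1$ we have $1-g_\tau=cf_0$ and $1-\tau=c\int f_0^2$. This gives the first part of (ii). Applying (i) to $g=1_{(Q(\tau),\infty)}$ gives $(1-\tau)^2j(\tau)\le Q(\tau)$. Since $g_\tau$ is nondecreasing, $g_\tau(\lambda Q(\tau))\le\tau/G(\lambda Q(\tau))\to0$ for each $\lambda<1$. Hence $j(\tau)\ge(1-o(1))\lambda Q(\tau)$, which completes (ii).

By (i), $(1-\tau)^2j(\tau)$ is the value of a convex minimization problem. It is therefore convex in $\tau$, and $j$ is continuous and positive. Part (iii) now follows from (ii) and the slow variation of the monotone function $Q$. $\square$

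**Proof of Theorem 3:** Put $m=a/R$ and $D_0=\max(b,1-b)/\gamma$. Let $\mathcal K_m$ be the set of measurable $\chi$ with $0\le\chi\le1$, $\chi=0$ a.e. on $(0,m)$, and $E\chi(Y)=b$. By Corollary 1, every admissible score lies in $\mathcal F=\mathcal K_m\cap\{D\ge D_0\}$.

The set $\mathcal F$ is convex and weakly compact in $L^2(F_0)$, and on it $\|\chi-b\|\ge bF_0(m)^{1/2}$. By weak lower semicontinuity of the norm, $D(\chi)/\|\chi-b\|$ attains a positive maximum on $\mathcal F$.

Let $\chi^*\in\mathcal F$ have $D^*=D(\chi^*)>0$, and put $V^*=V(\chi^*)$. It maximizes the ratio if and only if it maximizes the concave function

$$D(\chi)-D^*\|\chi-b\|/\sqrt{V^*} \tag{13}$$

over $\mathcal F$. Differentiating at $\chi^*$, this holds if and only if $\chi^*$ maximizes the linear functional $E[\chi\,(\ell-1-D^*\chi^*/V^*)]$ over $\mathcal F$.

Since $0<b<G(m)$, $\chi_a\in\mathcal K_m$ and $D(\chi_a)>D_0$, Slater's condition holds. The last property is thus equivalent to the existence of multipliers $c\in\mathbb R$ and $\nu\ge0$, with $\nu(D^*-D_0)=0$, such that $\chi^*$ maximizes

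$$E\left[\chi\,\big((1+\nu)(\ell-1)+c-D^*\chi^*/V^*\big)\right]$$

over all $0\le\chi\le1$ vanishing on $(0,m)$. Pointwise maximization shows that this is equivalent to (6) with $c_1=(1+\nu)V^*/D^*$. The conditions on $\nu$ are those in the statement. The function (6) is a score with $BR^+\le R$, so it also solves the original problem.

If $\chi^*$ and $\chi^{**}$ are both maximizers, then (13) vanishes at their midpoint. Equality in the triangle inequality makes $\chi^*-b$ and $\chi^{**}-b$ proportional. Both equal $-b$ on $(0,m)$, so they coincide a.e. $\square$

**Proof of Theorem 4:** Put $\delta_0=(1-b)/L$, so that

$$t=b-x\delta_0.$$

In Steps 1–3, error terms refer to $\eta\to0$. They are uniform in the score and, for part (b), in $\epsilon$ with $x\ge1+\omega$.

*Step 1: lower bounds.* Let $\chi\in C_b$ have $EFF(\chi)\ge1-\eta$. Put $\delta=D(\chi)/I>0$ and $A=b-\delta$. Projecting onto the span of $1$ and $\ell$, write

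$$\chi=A+\delta\ell+\delta\rho,\qquad\rho\perp1,\ell.$$

Then $EFF(\chi)=I/(I+\|\rho\|^2)$, so

$$\|\rho\|^2\le I\eta/(1-\eta). \tag{14}$$

Since $\chi\le1$, we have $|\rho|\ge(\ell-u)_+$ with $u=1+(1-b)/\delta$. By (14) and Lemma 2, $u\ge(1-o(1))L$. That is,

$$\delta\le(1+o(1))\delta_0. \tag{15}$$

For (a), fix $s\ge1$. The density of $Y/s$ is at most $sf_0$, so $|E\rho(Y/s)|\le s\|\rho\|=o(1)$. Therefore

$$h(s)\ge b-\delta_0\left[1-E\ell(Y/s)+o(1)\right].$$

If $s<s_0$, this exceeds $t$ for small $\eta$. As $B^*\ge1$ in any case, $\liminf B^*\ge s_0$.

For (b), (15) gives $A\to b$ and

$$(A-t)/\delta=x\delta_0/\delta-1\ge(1-o(1))(x-1)>0. \tag{16}$$

Let $y_0=\sup\{y:\chi(y)<A\}$. On $(0,y_0)$ we have $-\delta\rho=(A-\chi)+\delta\ell$, a sum of two nonnegative terms. From the second term and (14), $\int_0^{y_0}\ell^2f_0=O(\eta)$, so $y_0\to0$. From the first term,

$$f_0(y_0)\int_0^\infty(A-\chi)_+^2\,dy\le\delta^2I\eta/(1-\eta).$$

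Now take $s=B_\chi(t)$ and $g(z)=\chi(z/s)/A$. Then $Eg(Y)=t/A<1$, and Lemma 3(i) gives

$$\int_0^\infty(A-\chi)_+^2\,dy=\frac{A^2}s\int_0^\infty(1-g)_+^2\,dz\ge\frac{(A-t)^2j(t/A)}s.$$

The last two displays, with (16) and Lemma 3(iii), yield

$$s\ge(1-o(1))\frac{f_0(0)}{I\eta}(x-1)^2j(t/b).$$

*Step 2: a family of efficient scores.* Fix $0<\zeta<1/3$, and now put $\delta=(1-\zeta)\delta_0$. For

$$b-\delta\le A\le b-\delta+\zeta\delta_0, \tag{17}$$

let $\psi_A=\min(1,A+\delta\ell)$. Since $A\le b$, we have $(1-A)/\delta\ge L/(1-\zeta)$. By Lemma 2,

$$\|A+\delta\ell-\psi_A\|=o(\delta\sqrt\eta).$$

Let $d:[0,\infty)\to[0,1]$ be nonincreasing, with $d(\infty)=0$ and

$$b^2\|d\|^2\le(1-\zeta)I\eta\delta^2. \tag{18}$$

Put $\chi=(1-d)\psi_A$. As $d^2$ is nonincreasing and $\ell^2$ is increasing, Chebyshev's association inequality gives $\|d\ell\|\le\|d\|\,\|\ell\|$. Hence

$$\|A+\delta\ell-\chi\|\le(b+\delta\|\ell\|)\|d\|+o(\delta\sqrt\eta)\le\delta\sqrt{(1-\zeta+o(1))I\eta}. \tag{19}$$

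In particular, $E\chi(Y)=A+\delta+o(\delta)$, and also $E\chi(Y)\le A+\delta$. By continuity, some $A$ in the range (17) gives $E\chi(Y)=b$. Fix such an $A$. The efficiency is the squared correlation of $\chi(Y)$ and $\ell(Y)$, so by (19), for small $\eta$,

$$1-EFF(\chi)=I^{-1}\min_{c,c'}\|\ell-c-c'\chi\|^2\le(1-\zeta+o(1))\eta<\eta.$$

The function $\chi$ may have $\chi(0+)>0$. To correct this, put $\chi_r=1_{(r,\infty)}[(1-w_r)\chi+w_r]$ for small $r>0$, with $w_r\ge0$ chosen so that $E\chi_r(Y)=b$. Then $\chi_r\in C_b$. As $r\downarrow0$, $w_r\to0$ and $\chi_r\to\chi$ boundedly on $(0,\infty)$. Hence $EFF(\chi_r)>1-\eta$ for small $r$, and

$$E\chi(Y/s)<t\quad\Longrightarrow\quad B^*(\epsilon,\eta)\le s. \tag{20}$$

Since $\chi_r$ vanishes near zero, we also get $R(\eta)<\infty$ for small $\eta$, and hence for all $\eta$.

*Step 3: upper bounds.* For (a), take $d=0$ and fix $s>s_0$. By (17),

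$$E\chi(Y/s)\le b-\delta_0\left[(1-\zeta)(1-E\ell(Y/s))-\zeta\right].$$

If $\zeta$ is small enough, this is less than $t$ for small $\eta$. By (20), $\limsup B^*\le s_0$, which proves (a).

For (b), put $A'=b-\delta+2\zeta\delta_0$, so that $A'-t=(x-1+3\zeta)\delta_0>0$. Define

$$\tau=\frac t{A'},\qquad s=\frac{b^2f_0(0)(1-\tau)^2j(\tau)}{(1-\zeta)I\eta\delta^2},\qquad d(y)=1-g_\tau(sy).$$

Then $\|d\|^2\le f_0(0)(1-\tau)^2j(\tau)/s$, so (18) holds. We can rewrite $s$ as

$$s=\left(\frac b{A'}\right)^2\frac{f_0(0)(x-1+3\zeta)^2j(\tau)}{(1-\zeta)^3I\eta}. \tag{21}$$

By Lemma 3(iii), $(1+Q(\tau))/s=O(\eta)$.

There is a constant $C_\zeta$ with $\ell(y)\le\zeta/2+C_\zeta y^{p+1}$ for all $y$. Since $0\le g_\tau\le1$, $Eg_\tau(Y)=\tau$ and $\ell$ is increasing, Lemma 2 gives, for small $\eta$,

$$E[g_\tau(Y)\ell(Y/s)]\le\tau\,E[\ell(Y/s)\mid Y>Q(\tau)]\le\tau\left[\zeta/2+O(\eta^{p+1})\right]<\zeta\tau.$$

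Consequently,

$$E\chi(Y/s)\le A\tau+\delta E[g_\tau(Y)\ell(Y/s)]<(A+\zeta\delta_0)\tau\le A'\tau=t.$$

By (20), $B^*\le s$. By (21) and Lemma 3(iii), the ratio of $s$ to the right side of (7) is at most

$$(1+o(1))(1+3\zeta/\omega)^2(1-\zeta)^{-3}.$$

Letting $\zeta\downarrow0$ proves (b).

*Step 4: proof of (c).* Clearly $\limsup_{\epsilon\uparrow b}B^*/B^+_{\chi_a}\le R(\eta)$. Let $R$ be any number greater than the corresponding lower limit. There are $t_n\downarrow0$ and $\chi_n\in C_b$ with $EFF(\chi_n)\ge1-\eta$ and $B_{\chi_n}(t_n)\le RQ(t_n)/a$. For $y<a/R$, (9) and rapid variation give

$$\chi_n(y)\le\frac{t_n}{G(yRQ(t_n)/a)}\to0.$$

By Helly's theorem, a subsequence converges a.e. to some $\chi\in\mathcal K_{a/R}$. Its variance is positive, so bounded convergence gives $EFF(\chi)\ge1-\eta$ and $D(\chi)>0$. Also $b\le G(a/R)$, so $R\ge1$.

If $R=1$, then $\chi=\chi_a$ a.e. If $R>1$, the proof of Theorem 3 with $\gamma=\infty$ provides a score in $C_b$ with $BR^+\le R$ that is at least as efficient as $\chi$. In both cases $R(\eta)\le R$, which proves (c). $\square$

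## References

Arendarczyk, M. and Dębicki, K. (2011). Asymptotics of supremum distribution of a Gaussian process over a Weibullian time. *Bernoulli* 17, 194–210.

Balkema, A. A., Klüppelberg, C. and Resnick, S. I. (1993). Densities with Gaussian tails. *Proc. London Math. Soc.* 66, 568–588.

Berrendero, J. R. (1996). *Contribuciones a la teoría de robustez respecto al sesgo*. Doctoral thesis, Universidad Carlos III de Madrid.

Berrendero, J. R., Mazzi, S., Romo, J. and Zamar, R. H. (1998). On the explosion rate of maximum-bias functions. *Canad. J. Statist.* 26, 333–351.

Berrendero, J. R., Romo, J. and Zamar, R. H. (1995). On the explosion breakdown rate of the maximum bias function of some scale and location estimates. Working Paper 95-18, Universidad Carlos III de Madrid.

Berrendero, J. R. and Zamar, R. H. (1999). Global robustness of location and dispersion estimates. *Statist. Probab. Lett.* 44, 63–72.

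Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). *Regular Variation*. Cambridge University Press.

Breiman, L. (1965). On some limit theorems similar to the arc-sin law. *Theory Probab. Appl.* 10, 323–331.

Croux, C. (1994). Efficient high-breakdown M-estimators of scale. *Statist. Probab. Lett.* 19, 371–379.

Dębicki, K., Farkas, J. and Hashorva, E. (2013). Random scaling of Gumbel risks. arXiv:1312.7132.

Hampel, F. R. (1974). The influence curve and its role in robust estimation. *J. Amer. Statist. Assoc.* 69, 383–393.

Hashorva, E. and Weng, Z. (2014). Tail asymptotic of Weibull-type risks. arXiv:1405.2455.

Hayman, W. K. (1974). The local growth of power series: a survey of the Wiman–Valiron method. *Canad. Math. Bull.* 17, 317–358.

Martin, R. D. and Zamar, R. H. (1989). Asymptotically min-max bias robust M-estimates of scale for positive random variables. *J. Amer. Statist. Assoc.* 84, 494–501.

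Martin, R. D. and Zamar, R. H. (1993). Efficiency-constrained bias-robust estimation of location. *Ann. Statist.* 21, 338–354.

Roy, S., Basu, S., Ghosh, A. and Basu, A. (2026). Universally optimal robustness-efficiency tradeoffs for a general class of minimum divergence estimators. arXiv:2607.04343.
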